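# The Horizon of Universal Testing for Dynamic Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we watch a network grow and wish to check a proposed growth rule. Against how large a class of alternatives can this be done? We answer this question for *local* alternatives, in which the attractiveness of a vertex is an arbitrary function of its neighborhood of radius $r$. We first give a test that applies to every local candidate, needs no regularity of the alternative, and detects arbitrarily small distortion as long as typical neighborhoods are small. We then show that for uniform and affine preferential attachment this test reaches a sharp limit, a radius $r_n^*$ that we call the *horizon*. Below $(1-\eta)r_n^*$, inspecting $n^{o(1)}$ of the $n$ steps detects any fixed fraction of distortion. Above $(1+\eta)r_n^*$, no test of the whole trajectory beats guessing, even against rules that are nearly singular to the candidate at nearly every step. We compute the horizon, with its leading constant, for all parameter values. Its order is $\log\log n$, $\log\log n/\log\log\log n$ or $\log\log\log n$.

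## 1 Introduction

A model of a growing network is a claim about how new vertices choose their neighbors. Magner and Szpankowski [1] asked whether such a claim can be tested from one trajectory, against an unspecified alternative that is far from the candidate in a natural distortion. They gave a test based on non-stationary sampling. Its guarantee places structural conditions on the alternative, and it requires the distortion to exceed the sum of two model-dependent sampling radii. This leaves open whether small distortions can be detected, and how universal a test can be.

We measure universality by how far the alternative may look. Attachment by degree, by triangle count, by redirection or by a short random walk depends only on a ball of bounded radius around the chosen vertex. We determine the largest radius at which all such rules can be excluded at once.

**Related work.** Rigorous inference for growing networks has mostly concerned rules that depend on degree alone. Examples are estimation of the attachment function [2] and changepoint detection [3, 4]. Richer local features appear in parametric choice models [5] and in specific diagnostics [6]. We know of no earlier threshold for testing against all rules of a given radius.

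The closest analogue is for stationary sequences, where block statistics can be estimated up to block length about $\log n$ divided by the entropy [7]. Our lower bound uses the birthday argument of distribution testing; see [8]. Uniqueness of neighborhoods is also central to shotgun assembly [9], but we need it across all times of a growing graph.

We use the local limit of Berger, Borgs, Chayes and Saberi [10], and compare densities with it as in [11]. The constant $\nu$ below comes from work on percolation and distances [12, 13]. The other two growth regimes for graphs with cycles are familiar from [14, 15]. We prove the forms of these facts that we need.

**Our contributions.** Theorem 1 gives an upper confidence bound on the distortion that is valid for every local candidate and every local alternative. No sampling radius appears in it.

Theorem 2, the main result, locates the horizon for all affine attachment models. There the smallest detectable distortion per step jumps from $0$ to its largest possible value, $1$. The main difficulty is the lower bound, Theorem 3. It rests on the fact that, just beyond the horizon, a typical neighborhood identifies its center throughout the history of the network.

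### 1.1 Organization of the paper

Section 2 sets up the problem and Section 3 states the test and the theorems. All proofs are in Appendix A.

## 2 Formal problem setting

Fix $m\ge1$ and start from the single vertex $1$. At step $i\ge 1$, a directed edge is added from vertex $\lceil i/m\rceil+1$ to a vertex $X_i\le\lceil i/m\rceil$. Let $G_t$ be the graph after $t$ steps on the vertices eligible at step $t+1$, each marked with its in-degree. The edges of a vertex that is still arriving appear only in the marks.

The *ball* $B_r(G,v)$ is the rooted, marked, directed subgraph induced by the vertices within undirected distance $r$ of $v$. Its *type* is its isomorphism class. Its *size* is its number of vertices plus the sum of its marks.

**Definition 1 (Local growth rule).** A rule of radius $r$ is given by a positive function $w$ on types. Given the past, $X_i=v$ with probability proportional to $w(B_r(G_{i-1},v))$. The function $w$ is arbitrary and may depend on the total number of steps $n$. The class of these rules is $\mathcal L_r$.

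**Definition 2 (Distortion).** Let $p_i$ and $q_i$ be the conditional laws of $X_i$ given $G_{i-1}$ under a candidate $M_0$ and an alternative $M$. Put
$$D_n=\sum_{i=1}^n d_{TV}(p_i,q_i),\qquad d_n(M_0,M)=\mathbb E_M[D_n].$$
The second quantity is the distortion of [1].

**Problem statement:** A test sees $G_1,\dots,G_n$ and accepts or rejects $M_0$. For $0<\varepsilon<1$, the minimax risk is
$$\mathcal R_n(r,\varepsilon)=\inf_{\text{tests}}\Big\{\Pr_{M_0}[\text{reject}]+\sup_{M\in\mathcal L_r}\Pr_M[\text{accept and }D_n\ge\varepsilon n]\Big\}.$$

We use $D_n$ because a bound on its mean alone cannot give power near one. For instance, when $m=1$, a rule could give enormous weight to vertex $1$ while the graph is a star with at least two leaves, and otherwise agree with $M_0$. Our lower bound holds for either notion of distortion.

**Example 1.** The *affine model* $\mathcal A(m,\theta)$, $\theta\ge0$, gives weight $w_0=1+\theta d$ to a vertex of in-degree $d$. Uniform attachment is $\theta=0$, and the Barabási–Albert model is $\theta=1/m$. Values in between give their mixtures, and $\theta>1/m$ gives degree exponents in $(2,3)$.

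We update the weights after each edge. For $m=1$ this is the convention of [1], apart from the treatment of the first vertex. For $m\ge2$, [1] draws the $m$ endpoints independently from one distribution. Theorem 1 holds in that convention with the same proof. We do not claim the lower bound there, because parallel edges then carry additional information.

## 3 Main results

The test pools observations by neighborhood type. Fix a *dictionary* $\mathcal T$ of $K$ types of radius $r$. Let $Y_i$ be the type of $B_r(G_{i-1},X_i)$, and regard $p_i$ also as a law on types. Let $\bar p_i$ be this law conditioned on $\mathcal T$.

> **Algorithm:** Test-LocalRule$(M_0,\mathcal T,k,\varepsilon)$, where $k\le n$.
>
> 1. Form a set $P$ of probe points by including each $i\le n$ independently with probability $k/n$.
> 2. Compute
> $$U=\frac1k\sum_{i\in P}\big(\mathbf 1\{Y_i\notin\mathcal T\}+p_i(\mathcal T^c)\big),$$
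> $$\Delta=\frac1k\sum_{\beta\in\mathcal T}\Big|\sum_{i\in P:\,Y_i\in\mathcal T}\big(\mathbf 1\{Y_i=\beta\}-\bar p_i(\beta)\big)\Big|.$$
> 3. Set $S=U+K\Delta$, and reject if $S>\varepsilon/2$.

Write $\mathrm{miss}(\mathcal T)=\frac1n\sum_{i\le n}\Pr_{M_0}[Y_i\notin\mathcal T]$.

**Theorem 1 (A universal bound on the distortion).** For all $M_0,M\in\mathcal L_r$ and $x>0$,
$$\Pr_M[D_n/n\ge S+x]\le\frac{(K+1)^2}{kx^2},\qquad \mathbb E_{M_0}[S]\le2\,\mathrm{miss}(\mathcal T)+\sqrt{K^3/k}.$$

So the risk tends to zero whenever $o(k^{1/3})$ types cover almost all choices of the candidate. This condition does not involve the alternative.

**Definition 3 (Horizon).** For $\mathcal A(m,\theta)$, define the growth function $g$ by the table below. The horizon $r_n^*$ solves $g(r_n^*)=\log n$.

| Regime | $g(r)$ | $r_n^*$, asymptotically |
|---|---|---|
| $m=1$ | $\omega^{-r}$ | $\log\log n/(\omega+\theta)$ |
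| $m\ge2,\ m\theta<1$ | $\nu^r$ | $\log\log n/\log\nu$ |
| $m\ge2,\ m\theta=1$ | $r^r$ | $\log\log n/\log\log\log n$ |
| $m\ge2,\ m\theta>1$ | $\exp\big((m\theta)^{r/2}\big)$ | $2\log\log\log n/\log(m\theta)$ |

Here $\omega\in(0,1)$ solves $\omega e^{\omega+\theta}=1$, and
$$\nu=\frac{2\big(m+\sqrt{m(m-1)(1+\theta)}\big)}{1-m\theta}.$$

**Theorem 2 (Sharp threshold for universal testing).** Let $M_0=\mathcal A(m,\theta)$ with $m\ge1$ and $\theta\ge0$. For all fixed $\varepsilon,\eta\in(0,1)$,
$$\lim_{n\to\infty}\mathcal R_n(r_n,\varepsilon)=\begin{cases}0&\text{if }r_n\le(1-\eta)r_n^*,\\[2pt]1&\text{if }r_n\ge(1+\eta)r_n^*.\end{cases}$$
In the first case, Test-LocalRule succeeds with $k=n^{o(1)}$.

The second case follows from a stronger statement.

**Theorem 3 (Indistinguishable rules beyond the horizon).** Let $M_0=\mathcal A(m,\theta)$ and $\eta,\zeta>0$. There are a constant $C$ and, for all large $n$, a random rule $M$ of radius at most $(1+\eta)r_n^*$ with the following properties.

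1. Its weights satisfy $1/C\le w/w_0\le C$.
2. $\mathbb E\,d_n(M_0,M)\ge(1-\zeta)n$.
3. The law of $(G_1,\dots,G_n)$, averaged over $M$, is at total variation distance $o(1)$ from its law under $M_0$.

These rules use the surrounding graph as a source of random bits. The location of the next edge within a small region is read from a fixed table indexed by the type of a larger ball. If no entry is ever read twice, the observer cannot tell the table from fresh randomness.

**Example 2.** For trees, the horizon is about $1.763\log\log n$ under uniform attachment and $0.782\log\log n$ under Barabási–Albert attachment. For $m=2$, uniform attachment has $\nu=4+2\sqrt2$ and horizon about $0.52\log\log n$. The Barabási–Albert horizon is asymptotic to $\log\log n/\log\log\log n$ for every $m\ge2$.

### 3.1 Running time and sample complexity

At each probe point the test needs only the unlabeled graph and the chosen vertex. For fixed $r$, and any candidate under which the size of $Y_i$ is tight, Theorem 1 gives any prescribed risk with $k$ independent of $n$. This improves on the $O(n)$ samples used in [1].

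In Theorem 2 the dictionary consists of trees of size at most $\log n$. Each probe explores a ball of at most this size around each vertex and sorts the resulting trees by type. The total expected running time is $n^{1+o(1)}$.

## Appendix A. Proofs

Section A.1 analyzes the test. From Section A.2 on, the candidate is $\mathcal A(m,\theta)$. We compare its balls with those of a limit tree (A.2), and estimate how large and how random the latter are (A.3). We then show that typical balls beyond the horizon identify their centers (A.4), and deduce Theorems 3 and 2. The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Proof of Theorem 1

Vertices of one type are equally likely under both rules, so $d_{TV}(p_i,q_i)$ can be computed on types. Let $\bar q_i$ be $q_i$ conditioned on $\mathcal T$. Convexity and the triangle inequality through $\bar p_i$ give
$$d_{TV}(p_i,q_i)\le p_i(\mathcal T^c)+q_i(\mathcal T^c)+q_i(\mathcal T)\,d_{TV}(\bar p_i,\bar q_i).$$
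The last term is absent if no vertex has its type in $\mathcal T$.

Order $\mathcal T$ by decreasing $w/w_0$, and let $A_j$ consist of the first $j$ types. This order does not depend on $i$, and $\bar q_i/\bar p_i$ is proportional to $w/w_0$. Hence $\bar q_i(A_j)-\bar p_i(A_j)$, as a function of $j$, rises from $0$ to $d_{TV}(\bar p_i,\bar q_i)$ and then falls to $0$. With $f=\sum_{j=1}^K\mathbf 1_{A_j}$, which takes values in $[1,K]$, we get
$$d_{TV}(\bar p_i,\bar q_i)\le\bar q_i(f)-\bar p_i(f).$$

Set
$$V_i=\mathbf 1\{Y_i\notin\mathcal T\}+p_i(\mathcal T^c)+\mathbf 1\{Y_i\in\mathcal T\}\big(f(Y_i)-\bar p_i(f)\big).$$
Then $|V_i|\le K+1$, $\mathbb E_M[V_i\mid G_{i-1}]\ge d_{TV}(p_i,q_i)$, and $\frac1k\sum_{i\in P}V_i\le S$. The difference
$$\frac1k\sum_{i\in P}V_i-\frac1n\sum_{i\le n}\mathbb E_M[V_i\mid G_{i-1}]$$
is a sum of martingale differences with variance at most $(K+1)^2/k$. Chebyshev's inequality gives the first claim.

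Under $M_0$ we have $\mathbb E U=2\,\mathrm{miss}(\mathcal T)$. The inner sum for $\beta$ in $\Delta$ is a martingale with variance at most $k\pi_\beta$, where $\pi_\beta=\frac1n\sum_i\Pr[Y_i=\beta]$. Thus $\mathbb E\Delta\le\sum_\beta\sqrt{\pi_\beta/k}\le\sqrt{K/k}$. ∎

### A.2 The limit tree

Put $\lambda=m/(1+m\theta)$ and $\chi=\lambda\theta$, so that $\lambda=m(1-\chi)$. The total weight at step $i$ is deterministic:
$$W_i=\lceil i/m\rceil+\theta(i-1)=i/\lambda+O(1).$$

The *record* of a vertex set $I$ up to time $t$ lists the steps $i\le t$ with $X_i\in I$, together with these $X_i$. A record $H$ determines the weight $w_i(v)$ of each $v\in I$ before each step $i\le t$, which we take to be $0$ while $v$ is ineligible. Therefore
$$\Pr[H]=\prod_{i\in H}\frac{w_i(X_i)}{W_i}\prod_{i\le t,\ i\notin H}\Big(1-\frac{w_i(I)}{W_i}\Big).\tag{1}$$

We now define a random directed tree $\mathbb T$. Each vertex has an *age* $s>0$ and is either *up* or *down*. The root is up, with age exponential of rate $1-\chi$. Vertices reproduce independently, and a vertex of age $s$ has two independent families of offspring.

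- Its up offspring are out-neighbors. There are $m$ of them if it is up, and $m-1$ if it is down. Their ages exceed $s$ by independent exponentials of rate $1-\chi$.
- Its down offspring are in-neighbors. Their ages are $s-y$, where $y$ ranges over the jump times in $(0,s)$ of a pure birth process with rates $\lambda'+\chi k$, $k\ge0$. Here $\lambda'=\lambda$ for a down vertex and $\lambda'=\lambda+\chi=\lambda(1+\theta)$ for an up vertex.

The jump times form a mixed Poisson process of intensity $\Gamma\lambda'e^{\chi y}\,dy$. The variable $\Gamma$ is gamma distributed with mean $1$ and shape $\lambda'/\chi$, and $\Gamma=1$ if $\chi=0$ [16].

**Lemma 4 (Coupling at growing radius).** Let $r=O(\log\log t)$. Suppose that $B_r(\mathbb T)$ has size at most $b=\exp((\log\log t)^3)$ with probability $1-o(1)$. Then the types of $B_r(G_t,X_{t+1})$ and $B_r(\mathbb T)$ are at total variation distance $o(1)$.

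*Proof.* Give each edge the age of its tail. Give the root an extra in-edge of age $0$, representing step $t+1$. Generate the ages of the vertices of the ball and of their in-edges one at a time.

While the size is at most $b$, each new age has conditional density at most $Cb$. With high probability, the first $b$ exponential increments are all $O(\log b)$. So with probability $1-o(1)$ the size is at most $b$, all generated ages lie in $[t^{-1/3},\frac12\log t]$, and any two differ by at least $t^{-1/3}$.

On this event we round the ages. An edge from a down offspring of age $s$ becomes step $\lceil te^{-s}\rceil$, which determines its tail. An up vertex of age $s$ becomes vertex $\lceil te^{-s}/m\rceil$. Edges to up offspring take the unused steps of their tail, in order. The result is a record $H$ up to time $t+1$ that forces $B_r(G_t,X_{t+1})$ to have the type of $B_r(\mathbb T)$. Each such record comes from a single rounding cell.

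For a vertex $v$ of age $s$ whose in-edges have ages $s_1,\dots,s_d$, put
$$\Psi_v=\prod_{k<d}(\lambda+\chi k)\cdot\exp\Big(-\lambda s-\chi\sum_js_j\Big).$$
If $v$ is down, $\Psi_v$ is the density of its in-edges. If $v$ is up and is reached by an edge of age $s_1$, the joint density of $s$ and its other in-edges is
$$(1-\chi)e^{-(1-\chi)(s-s_1)}\prod_{k=1}^{d-1}(\lambda+\chi k)\;e^{-(\lambda+\chi)s-\chi\sum_{j\ge2}s_j}=\frac{e^{s_1-s}}{m}\Psi_v.$$

Up to factors $1+O(t^{-1/2})$, the cell has length $1/i$ for an edge rounded to step $i$, and length $me^s/t$ for an up vertex of age $s$. Its probability is therefore
$$\big(1+O(b^2t^{-1/2})\big)\prod_v\Psi_v\prod_{i\in H}\frac1i.$$
Formula (1) gives the same expression, since $w_i(I)\le Cb$, only steps $i\ge\sqrt t/2$ contribute, and $\sum_i\lambda w_i(v)/i=\lambda s+\chi\sum_js_j+O(bt^{-1/2})$. Summing over these disjoint records proves the lemma. ∎

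### A.3 Growth and randomness of the limit tree

The *down tree* of a vertex is obtained by taking down offspring repeatedly. The *spine* $a_0,a_1,\dots$ starts at the root and follows first up offspring. By the strong law, $a_j$ has age $(1+o(1))j/(1-\chi)$ almost surely.

We use embedded Galton–Watson processes as in [17]. Recall that if the offspring mean exceeds $\mu>1$, then with positive probability generation $j$ has at least $\mu^j$ members for all large $j$.

**Lemma 5 (Large down trees).** Let $x>0$ and $0<\psi'<\psi(x):=\chi x+\log(e\lambda x)$. For large $l$, consider a vertex of age at least $xl$. Except with probability $e^{-c\sqrt l}$, level $l$ of its down tree contains at least $e^{\psi'l}$ vertices whose ages are within $xl$ of its own.

*Proof.* Choose $x'<x$ with $\psi(x')>\psi'$. For a sufficiently old down vertex, the mean number of level-$k$ vertices within $x'k$ of its age is
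$$\int_0^{x'k}e^{\chi y}\frac{\lambda^ky^{k-1}}{(k-1)!}\,dy=e^{\psi(x')k+o(k)}.$$
Fix $k$ for which this exceeds $e^{\psi'k}$. Iterating gives a Galton–Watson process that grows fast enough with probability at least $c$.

Take the $\lceil\sqrt l\rceil$ eldest down offspring of the given vertex. Follow each by fewer than $k$ eldest down offspring, so that the remaining depth is a multiple of $k$. All birth rates are at least $\lambda$, so this uses age at most $(x-x')l$ except with probability $e^{-cl}$. We now have $\lceil\sqrt l\rceil$ independent trials. ∎

Put $\sigma_r=\sqrt{\log g(r)}$.

**Lemma 6 (Growth).** Fix $\eta\in(0,1/4)$ and integers $\ell,J,h$. Almost surely the following hold for all large $r$.

(a) The size of $B_r(\mathbb T)$ is at most $g((1+\eta)r)$. If $\theta=0$, its marks are $O(r)$.

(b) There is a $j\ge\ell$ such that $a_j$ has at least $J$ down offspring, and each of the $J$ eldest has the following property. Some generation of its subtree, at distance at most $r-h$ from the root, contains at least $g((1-\eta)r)$ vertices of age at least $\sigma_r$.

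*Proof.* For the size bound it suffices to count vertices up to generation $r+1$. Below, $\epsilon>0$ is a small constant, and probability bounds are turned into almost sure statements by Borel–Cantelli.

*Case $m=1$.* Condition on the ages of the spine, and let $s$ be the age of $a_j$. For $j+l\le r+1$, the mean size of level $l$ of its down tree is at most
$$(1+\theta)e^{\chi s}\frac{(\lambda s)^l}{l!}\le(1+\theta)\,\omega^{-l}e^{(\chi+\lambda\omega)s}=\omega^{-(j+l)}e^{o(r)}.$$
Here we used $\lambda=1-\chi$ and $e^{\theta+\omega}=1/\omega$. Markov's inequality gives the size bound.

For (b), take $j=\lfloor r/(1+\omega)\rfloor$, $l=\lfloor(1-\epsilon)\omega j\rfloor$ and $x=1/(\lambda\omega)$. Then $\psi(x)=(1+1/\omega)\log(1/\omega)$, so
$$\psi(x)l=(1-\epsilon+o(1))\,r\log(1/\omega).$$
The $J$ eldest down offspring of $a_j$ have age $(1+o(1))j/\lambda\ge xl+\sigma_r$. Apply Lemma 5 to each of them.

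*Reduction for $m\ge2$.* Let $j\ge\ell$ be the first index for which $a_j$ has $J$ down offspring. The subtree of any vertex contains infinitely many up vertices with disjoint subtrees and ages tending to infinity. Every vertex has an up offspring, which has age at least $\sigma_r$ with probability at least $e^{-\sigma_r}=g((1-\eta)r)^{-o(1)}$.

By Chernoff's bound, (b) therefore reduces to the following claim. With probability bounded below, the subtree of a sufficiently old up vertex has, for all large $k$, a generation of index at most $k$ with at least $g((1-\epsilon)k)$ members.

*Case $m\ge2$, $m\theta<1$.* Here $\chi<1/2$. Weight an offspring of age $s'$ of a parent of age $s$ by $e^{(s'-s)/2}$, and temporarily allow negative ages. In the order (up, down), the mean matrix is
$$\frac{2}{1-m\theta}\begin{pmatrix}m&m(1+\theta)\\m-1&m\end{pmatrix}.$$
Its largest eigenvalue is $\nu$. So the sum of $e^{s/2}$ over generation $k$ has mean $O(\nu^k)$, which gives the size bound.

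Normalize this matrix by $\nu$ and its Perron vector. The diagonal entries are equal, so the resulting two-state chain is symmetric. The associated age increments are exponentials of rate $1/2-\chi$, with sign given by the new state. They have zero drift.

By the central limit theorem, an up vertex has on average at least $c\nu^ke^{-\sqrt k/2}$ up descendants in generation $k$ whose age exceeds its own by an amount in $[0,\sqrt k]$. Fix $k$ for which this exceeds $\nu^{(1-\epsilon)k}$. By monotone convergence, the inequality persists if we keep only lines that never fall more than a large constant $A$ below the starting age. From an up vertex of age greater than $A$, these descendants generate a Galton–Watson process inside $\mathbb T$. This proves the claim.

*Marks when $\theta=0$.* For any $m\ge1$, the same matrix bounds the mean of $\sum e^{s/2}$ over generation $k$ by $C^{k+1}$. A vertex of age $s$ has in-degree $d\le1+\mathrm{Poisson}(ms)$, so $\mathbb E e^{cd}\le Ce^{s/2}$ for small $c$. Hence all marks in $B_r(\mathbb T)$ are $O(r)$.

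*Case $m\ge2$, $m\theta=1$.* Here $\chi=1/2$. For a parent of age $s$, the intensity of offspring at age $s'$, multiplied by $e^{s'/2}$, lies between $ce^{s/2}$ and $Ce^{s/2}$ for all $s'>0$.

Delete the vertices older than $A=r\log^2r$, together with their subtrees. The sum of $e^{s/2}$ over what remains of generation $k$ has mean at most $(CA)^{k+1}$. The probability of any deletion up to generation $r+1$ is at most $e^{-A/2}(CA)^{r+2}$. This gives the size bound.

For the claim, consider a set of vertices of one generation with $\sum e^{s/2}=Z$ and all ages at most $\log Z$. Let $Z'$ be the corresponding sum over their offspring of age at most $\log Z$. Since each term is at most $\sqrt Z$, the mixed Poisson representation gives
$$\mathbb EZ'\ge cZ\log Z,\qquad \mathrm{Var}\,Z'\le CZ^{3/2}\log^2Z.$$
Similarly, the number of offspring of age at most $1$ has mean at least $cZ$ and variance at most $CZ^{3/2}$. Both quantities exceed half their means except with probability $CZ^{-1/2}$.

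Start with the offspring of age at most $1$ of a very old vertex, so that $Z$ is large, and iterate. With probability at least $1/2$ no step fails. After $k$ steps we then have $\log Z\ge k\log k-O(k)$, which proves the claim.

*Case $m\ge2$, $m\theta>1$.* Here $\chi>1/2$ and $\chi/(1-\chi)=m\theta$. Let $U_k$ and $V_k$ be the sums of $e^{\chi s}$ and $e^{(1-\chi)s}$ over generations up to $k$, so that $U_k\ge V_k\ge2^k$.

Condition on these generations. The down vertices of the next generation contribute on average at most $CU_k\log U_k$ to $U_{k+1}$ and at most $CU_k$ to $V_{k+1}$. Let $Q$ be the contribution of its up vertices to $V_{k+1}$. By subadditivity, $\mathbb EQ^{1-\epsilon}\le mV_k/\epsilon$. Their contribution to $U_{k+1}$ is at most $Q^{m\theta}$. Markov's inequality with slack $2^{\epsilon k}$ gives, almost surely,
$$\log V_{k+1}\le(1+o(1))\log U_k,\qquad \log U_{k+1}\le(1+o(1))\max\{\log U_k,\ m\theta\log V_k\}.$$
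Thus $\log U_{k+2}\le(m\theta+o(1))\log U_k$, which gives the size bound.

Conversely, suppose that a generation has $N$ vertices. Except with probability $N^{-c}$, one of their up offspring has age at least $(1-\epsilon)\log N/(1-\chi)$ and has at least $N^{(1-2\epsilon)m\theta}$ down offspring. Iterating from a large $N$, with a suitably reduced $\epsilon$, proves the claim. ∎

**Lemma 7 (Old vertices have unpredictable down trees).** There are constants $h,c$ such that the following holds for large $s$. For a vertex of age at least $s$ and any set $\mathcal S$ of types, the first $h$ levels of its marked down tree have type in $\mathcal S$ with probability at most $e^{-cs}+|\mathcal S|e^{-s^5}$.

*Proof.* The in-degree of a down vertex of age at least $s/2$ is mixed Poisson with mean at least $\Gamma\lambda s/2$. Its atoms are at most $\mathbb E\min\{1,(\Gamma\lambda s/2)^{-1/2}\}\le s^{-2\alpha}$, for some constant $\alpha\in(0,1/2)$. Put $k=\lfloor s^\alpha\rfloor$ and fix an integer $h>5/\alpha$.

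Repeatedly take the $k$ eldest down offspring. Except with probability $e^{-cs}$, this gives a complete $k$-ary tree of depth $h$ whose leaves have age at least $s/2$. On this event, condition on the first $h$ levels with their ages, and on all marks except those of these leaves.

Let $u_j$ be the largest atom of the type of the subtree below a vertex of height $j$ in the $k$-ary tree. Then $u_0\le k^{-2}$. Prescribing the type at a vertex prescribes the multiset of types at its $k$ selected offspring, and these types are independent. Hence $u_{j+1}\le k!\,u_j^k\le u_j^{k/2}$. It follows that $u_h\le k^{-2(k/2)^h}\le e^{-s^5}$. ∎

We fix this $h$. Call $u$ an *$l$-follower* of $v$ if there is a directed path of length $l$ from $u$ to $v$. In a tree, the $l$-followers of $v$ with $0\le l\le h$ form its marked *follower tree*. An edge $u\to v$ is *rigid* if no other in-neighbor of $v$ has a follower tree isomorphic to that of $u$.

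**Corollary 8.** Almost surely there is a $j_0$ such that $a_j\to a_{j+1}$ is rigid for all $j\ge j_0$.

*Proof.* Eventually $a_j$ has age at least $j/2$, and $a_{j+1}$ has at most $e^{Cj}$ in-neighbors. Condition on everything outside the down tree of $a_j$. Rigidity can fail for at most $e^{Cj}$ types of its first $h$ levels. By Lemma 7, the failure probabilities are summable. ∎

### A.4 Balls that identify their centers

Fix $\eta\in(0,1/10)$ and put
$$n_r=\exp\big(g((1-2\eta)r)\big),\qquad b_r=\exp(\sigma_r^4),\qquad r(t)=\min\{r:n_r\ge t\}.$$
In all four regimes, $r=r(t)$ satisfies
$$r=O(\log\log t),\qquad \log b_r=(\log\log t)^{O(1)}.\tag{2}$$

For an edge $i$ of $G_t$, the *branch* $A(i,t,\rho)$ is the ball of radius $\rho$ around its tail after the edge is deleted. A type is *$r$-rare* if, for all $i\le t\le n_r$ and $\rho\le r$, this branch has that type with probability at most $n_r^{-6}$. At most $(r+1)n_r^8$ types are not $r$-rare.

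Let $J$ be a large constant, specified in the proof of Lemma 10.

**Definition 4 (Good ball).** A ball of radius $r$ is *good* if the following hold.

(i) It is a tree of size at most $b_r$. If $\theta=0$, its marks are at most $r^2$.

(ii) A directed path of $j\le r-h-1$ rigid edges leads from its root to a vertex $y$.

(iii) The vertex $y$ has $J$ in-edges off this path whose branches of radius $r-j-1$ are $r$-rare.

**Lemma 9 (Good balls are typical).** Almost surely, for every $\ell\ge j_0$, the ball $B_r(\mathbb T,a_\ell)$ is good for all large $r$.

*Proof.* Lemma 6(a) gives (i). Take $y$ to be the spine vertex supplied by Lemma 6(b). Corollary 8 then gives (ii).

For (iii), put $N=g((1-\eta)r)$. There are at most $Jr^2$ ways to choose the spine vertex, one of its $J$ eldest down offspring, and a generation of that offspring's subtree. Fix a choice and condition on the subtree up to that generation. Suppose that the generation contains $N$ vertices of age at least $\sigma_r$.

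Their down trees are independent, and the first $h$ levels of each lie in the branch. If the branch has a prescribed type of size at most $b_r$, each of these down trees must have one of at most $b_r$ prescribed types. By Lemma 7, this has probability at most $2^{-N}$.

So the probability that such a branch has size at most $b_r$ and is not rare is at most $Jr^2(r+1)n_r^8\,2^{-N}$. This is summable, because $\log n_r=o(N)$. ∎

The next lemma is the core of the lower bound. The two balls in it are seen at different times and may overlap almost entirely, so they are far from independent.

**Lemma 10 (Identification).** Under $\mathcal A(m,\theta)$, almost surely the following holds for all large $t'$, with $r=r(t')$. If $t\le t'$ and $B_r(G_t,z)$ and $B_r(G_{t'},z')$ are isomorphic good balls, then $z=z'$.

*Proof.* Call the balls $B$ and $B'$, and let $\phi:B\to B'$ be an isomorphism. Let $y$ and $A_1,\dots,A_J$ be the vertex and branches of $B$ in Definition 4. Let $y'$ and $A_1',\dots,A_J'$ be their images. Steps 1–3 each discard events with summable probabilities.

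*Step 1: for a constant $\gamma>0$, every vertex of $B'$ has label greater than $t'^\gamma$.* Let $f(d)=1/(1+d)$ if $\theta>0$, and $f(d)=2^{-d}$ if $\theta=0$. If $d$ is the in-degree of an eligible vertex $v$, then step $i$ multiplies the conditional mean of $f(d)$ by at most $1-c/i$. So at time $T$ we have $\mathbb Ef(d)\le C(v/T)^c$.

By (i) and (2), every mark in $B'$ satisfies $f(d)\ge t'^{-o(1)}$. Apply Markov's inequality at times $T=2^k$ and sum over $v\le(2T)^\gamma$. For small $\gamma$, depending only on $m$ and $\theta$, the bound is summable in $k$. In-degrees are monotone, so this covers all $t'\in[T,2T]$.

*Step 2: $A_k$ meets $A_k'$ for every $k$.* Fix $i,t,i',t',\rho$. Let $(I,H)$ and $(I',H')$ be possible vertex sets and records of $A(i,t,\rho)$ and $A(i',t',\rho)$. Each record forces the corresponding branch. Suppose that $I$ and $I'$ are disjoint, that both sizes are at most $b_r$, and that all labels in $I'$ exceed $t'^\gamma$.

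Compute the joint probability as in (1), and use $1-x-x'\le(1-x)(1-x')$. Setting $w_l(I)=0$ for $l>t$, we get
$$\frac{\Pr[H\cap H']}{\Pr[H]\Pr[H']}\le\prod_{l\in H'}\Big(1-\frac{w_l(I)}{W_l}\Big)^{-1}\prod_{l\in H}\Big(1-\frac{w_l(I')}{W_l}\Big)^{-1}.$$
Only steps $l>t'^\gamma$ contribute, so the right side is $\exp(O(b_r^2t'^{-\gamma}))\le2$.

Sum over all such pairs of records that give the same $r$-rare type. The total is at most $2n_r^{-6}$. For each $r$ there are at most $(r+1)n_r^4$ choices of $i,t,i',t',\rho$, and the resulting bound is summable in $r$.

*Step 3: $y=y'$.* Suppose otherwise, and choose $x_k\in A_k\cap A_k'$ for each $k$. Let $T$ be the union of the paths in $B$ from $y$ to the $x_k$. Let $T'$ be the union of the paths in $B'$ from $y'$ to the $x_k$. The only vertex of degree at least three is $y$ in $T$, and $y'$ in $T'$. So no component of $T\cap T'$ contains three of the $x_k$, and there are at least $J/2$ components.

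It follows that $T\cup T'$ has cycle rank at least $J/2-1$. Extend $T$ to a spanning tree of this union. At least $J/2-1$ edges remain, and all of them belong to $B'$.

We bound the expected number of such subgraphs. They have at most $2Jr$ edges, so there are $t'^{o(1)}$ shapes. The head of each edge had in-degree at most $b_r$ when the edge was added. Step $l$ hits a prescribed head of this kind with conditional probability at most $Cb_r/l$.

Choose the label of one vertex, and sum over the other labels along the spanning tree.

- An edge traversed from head to tail contributes $\sum_{l\le t'}Cb_r/l=O(b_r\log t')$.
- An edge traversed from tail to head has $m$ possible steps $l$, each with at most $l$ possible heads. It contributes $O(b_r)$.
- By Step 1, each remaining edge contributes $O(b_rt'^{-\gamma})$.

By (2), the total is at most $t'^{\,1-\gamma(J/2-1)+o(1)}$. We choose $J$ with $\gamma(J/2-1)>3$, which makes this summable.

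*Step 4: $z=z'$.* Let $u\to v$ be an edge of the path in (ii), and suppose that $\phi(v)=v$. Consider the marked tree of followers of $v$ to depth $h+1$ in $G_t$. It lies in $B$, and $\phi$ maps it onto the corresponding tree in $G_{t'}$.

The second tree contains the first, with marks at least as large. Since their sizes agree, they are identical, and $\phi$ restricts to an automorphism. Rigidity now gives $\phi(u)=u$. Starting from $y$ and moving back along the path, we obtain $\phi(z)=z$. ∎

### A.5 Proof of Theorem 3

We may assume that $\eta$ and $\zeta$ are small. Let $R=r(n)$, and write $\mathcal F(z)$ for the set of $\ell$-followers of $z$.

*Choice of constants.* Apply Lemma 5 with $x=0.9/(1-\chi)$, for which $\psi(x)>\log(2m)$. It shows that $|\mathcal F(a_\ell)|\ge(2m)^\ell$ with probability tending to one as $\ell\to\infty$. Let $N_0$ be the number of $j_0$-followers of $a_{j_0}$. It is finite and does not depend on $\ell$.

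By Lemma 9, we can choose $\ell$, and then $r_0$ and $L$, so that with probability at least $1-\zeta$ all of the following hold:
$$\ell\ge j_0,\qquad w_0(\mathcal F(a_\ell))\le L,\qquad \frac{(1-\zeta)\,|\mathcal F(a_\ell)|}{m^\ell N_0\,w_0(a_0)}\ge\frac1\zeta,\tag{3}$$
and $B_r(\mathbb T,a_\ell)$ is good for every $r\ge r_0$.

Call a ball of radius $R$ with root $z$ *active* if it has at least $R$ vertices, $w_0(\mathcal F(z))\le L$, and its concentric balls of all radii in $[r_0,R]$ are good.

*The rule.* For each active type $\beta$, independently, draw an $\ell$-follower of its root with probability proportional to $w_0$. Let $O(\beta)$ be the orbit of this vertex under the automorphisms of $\beta$. Given the table $O$, the rule $M$ performs each step as follows.

1. Draw $v$ from $p_i$, and follow $\ell$ uniformly random out-edges to a vertex $Z_i$. If the walk is stuck at vertex $1$ before it ends, output $v$.
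2. If the type $\beta$ of $B_R(G_{i-1},Z_i)$ is active, then with probability $1-\zeta$ *consult* the table: output a uniform vertex of the orbit $O(\beta)$ in this ball.
3. Otherwise output $v$.

Let $\pi(v)$ be the probability that the walk from $v$ ends at the center of an active ball. An active ball is a tree, so each $\ell$-follower of its center reaches that center with probability $m^{-\ell}$. Hence $q_i(v)=w(v)/W_i$, where
$$w(v)=w_0(v)\big(1-(1-\zeta)\pi(v)\big)+(1-\zeta)\sum_{z}\frac{w_0(\mathcal F(z))}{m^\ell\,|O(z)|}.\tag{4}$$
The sum is over the active centers $z$ whose selected orbit $O(z)$ contains $v$.

Formula (4) depends only on the type of $B_{R+\ell}(G_{i-1},v)$, so $M\in\mathcal L_{R+\ell}$. The sum has at most $m^\ell$ terms, so $\zeta\le w/w_0\le1+L$.

*Indistinguishability.* Equip $M_0$ with the same walks and coins, but let it always output $v$. Given an active $Z_i$, this output is distributed on $\mathcal F(Z_i)$ in proportion to $w_0$. Under $M$, reveal each table entry when it is first consulted. A first consultation then produces exactly the same law. So the two joint laws of outputs, centers and coins agree on the event that no type is consulted twice.

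We show that this event has probability $1-o(1)$ under $M_0$. Suppose that one type is consulted at steps $i<i'\le n$. An active ball has at least $R$ vertices, so $i'\ge R\to\infty$ and $r_0\le r(i'-1)\le R$. Outside a single event of probability $o(1)$, Lemma 10 gives $Z_i=Z_{i'}$. But $X_i$ lies in the ball of radius $R$ around $Z_i$, so step $i$ increased the size of that ball. The two types therefore differ, a contradiction.

*Distortion.* We have $\mathbb E\,d_{TV}(p_i,q_i)=\mathbb E\,(1-p_i(X_i)/q_i(X_i))_+$. At a consultation, (4) gives
$$\frac{q_i(X_i)}{p_i(X_i)}\ge\frac{(1-\zeta)\,|\mathcal F(Z_i)|}{m^\ell\,|\mathrm{orb}(X_i)|\,w_0(X_i)},\tag{5}$$
where the orbit is taken in $B_R(G_{i-1},Z_i)$. The right side does not involve the table. Up to an error $o(1)$, its law can be computed under $M_0$.

For $i\ge\sqrt n$, Lemmas 4 and 6(a), at radius $R+\ell$, let us replace $(X_i,Z_i)$ by $(a_0,a_\ell)$ in $\mathbb T$. If $\ell\ge j_0$, then by rigidity every automorphism of the ball around $a_\ell$ fixes $a_{j_0}$. The orbit of $a_0$ then has at most $N_0$ vertices.

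By (3), with probability at least $(1-\zeta)^2-o(1)$ the table is consulted and the ratio in (5) is at least $1/\zeta$. Summing over $i$ gives
$$\mathbb E\,d_n(M_0,M)\ge(1-3\zeta-o(1))\,n.$$
Finally, $R+\ell\le r_n^*/(1-2\eta)+O(1)$. Reducing $\eta$ and $\zeta$ gives the theorem. ∎

### A.6 Proof of Theorem 2

*Below the horizon.* The classes $\mathcal L_r$ increase with $r$, so we may take $r=\lfloor(1-\eta)r_n^*\rfloor$ with $\eta$ small. Let $\mathcal T$ consist of all tree types of size at most $(\log n)^{1-\eta^2}$. There are at most $C^b$ marked directed rooted trees of size at most $b$, so $K=n^{o(1)}$.

For large $n$,
$$g((1+\eta)r)\le g((1-\eta^2)r_n^*)\le(\log n)^{1-\eta^2}.$$
Lemmas 4 and 6(a), applied to the steps $i\ge\sqrt n$, give $\mathrm{miss}(\mathcal T)\to0$. Take $k=K^4$. By Theorem 1, both $\Pr_{M_0}[S>\varepsilon/2]$ and $\sup_M\Pr_M[S\le\varepsilon/2,\ D_n\ge\varepsilon n]$ tend to zero.

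*Above the horizon.* Let $\overline{\Pr}$ be the joint law of the random rule of Theorem 3 and its trajectory. Since $D_n\le n$, Markov's inequality gives $\overline{\Pr}[D_n<\varepsilon n]\le\zeta/(1-\varepsilon)$. For every test,
$$\sup_M\Pr_M[\text{accept and }D_n\ge\varepsilon n]\ \ge\ \Pr_{M_0}[\text{accept}]-\frac{\zeta}{1-\varepsilon}-o(1).$$
As $\zeta$ is arbitrary, $\mathcal R_n(r_n,\varepsilon)\to1$.

Markov's inequality also gives $\overline{\Pr}[d_n(M_0,M)<\varepsilon n]\le\zeta/(1-\varepsilon)$. So the same conclusion holds for testing against $\{M\in\mathcal L_{r_n}:d_n(M_0,M)\ge\varepsilon n\}$, which is the form of separation used in [1]. ∎
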